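# Varadhan's formula on graphs without a diffusion limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Log transition probabilities of the simple random walk on a spatial graph recover squared geodesic distances. Hashimoto, Alvarez-Melis and Jaakkola deduced this from a diffusion limit, Varadhan's heat kernel formula, and an equicontinuity hypothesis that was conjectural for directed graphs. We give a short proof that uses none of the three. The upper bound is a Chernoff bound, the lower bound chains the central limit theorem along a path, and a count of two-step paths turns both into estimates at a single vertex. The proof covers directed random edges, sample-dependent scales, and manifolds with boundary. A supplement treats a fixed diffusion time, again without equicontinuity.

## 1 Introduction

Embedding algorithms for words and graphs fit distances to the logarithms of co-occurrence counts. The central theoretical result of Hashimoto, Alvarez-Melis and Jaakkola [1, Corollary 5] (see also [2]) explains why this works for data on a manifold. After rescaling and removing an offset, the log transition probabilities of a walk on a neighborhood graph approximate squared geodesic distances.

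The existing proof passes through the continuum. It uses convergence of the walk to a reflected diffusion [3, 5], and then Varadhan's formula for the heat kernel [6] (see [7] for rough coefficients and boundaries). Weak convergence does not control the probability of a single vertex, so the proof also assumes that the rescaled transition probabilities are equicontinuous. For directed graphs this is a conjecture of [3, 4]. Recent work on a different walk follows the same route through the heat kernel [8].

In this paper we work on the graph throughout, in three steps. First, we estimate one and two steps of the walk by counting sample points. Second, we find the exponential cost of ending near a target. Third, we use the two-step estimate to pass from a neighborhood of the target to the target itself. The probabilistic tools are Bernstein's inequality, Doob's inequality and the martingale central limit theorem.

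The individual devices are classical. Exponential weights built from a distance function are Davies' method [9], and chaining is the usual way to prove Gaussian lower bounds [10]. One-step moments of spatial graphs are computed in [3, 5], and large deviations for walks on the manifold itself are studied in [11].

## 2 Spatial graphs and geodesic distances

Let $D$ be a compact connected smooth Riemannian manifold of dimension $d$ with smooth, possibly empty, boundary. Write $\rho$ for its geodesic distance and $B(x,r)$ for closed balls. The points $x_1,x_2,\ldots$ are i.i.d. with a density $p$ that is bounded below and has bounded log-gradient. Put $\mathcal X_n=\{x_1,\ldots,x_n\}$.

**Definition 1** (Spatial graph [1]). *Let $h:[0,\infty)\to[0,1]$ be piecewise continuous, not almost everywhere zero, and sub-Gaussian: $h(r^2)\le Ce^{-cr^2}$. Let $\sigma_n:\mathcal X_n\to(0,\infty)$ be a scale, which may depend on the sample. Given the sample, $G_n$ contains each directed edge $x_i\to x_j$ independently with probability $h(\rho(x_i,x_j)^2/\sigma_n(x_i)^2)$.*

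We omit loops, which would add a bounded number of terms to each sum below. As in [1], we assume that for constants $g_n$ and a continuous function $\bar\sigma>0$,

$$g_n\to0,\qquad \frac{ng_n^{d+2}}{\log n}\to\infty,\qquad \max_{w\in\mathcal X_n}\Big|\frac{\sigma_n(w)}{g_n}-\bar\sigma(w)\Big|\to0\quad\text{a.s.}\tag{1}$$

Let $X_m$ be the simple random walk on $G_n$ and $P$ its transition matrix. Let $\nu$ be the probability measure on $\mathbb R^d$ with density proportional to $h(|z|^2)$, and write its covariance as $\kappa I$. The metric to be recovered is

$$\rho_{\bar\sigma}(x,y)=\inf_{\xi(0)=x,\ \xi(1)=y}\int_0^1\frac{|\xi'(s)|}{\bar\sigma(\xi(s))}\,ds,$$

where $\xi$ ranges over $C^1$ paths in $D$. Fix $n_0$. For a time $t$ and offsets $b_j$, set $k=\lfloor t/g_n^2\rfloor$ and

$$\mathrm{err}_n(t,b)=\max_{i,j\le n_0}\Big|-t\log P^k(x_i,x_j)-t\,b_j-\frac{\rho_{\bar\sigma}(x_i,x_j)^2}{2\kappa}\Big|.$$

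**Theorem 2** (Varadhan's formula on graphs). *Assume (1) and let $b_j=\log(np(x_j))$. Almost surely,*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathrm{err}_n(Kg_n,b)=0.$$

*In particular, for any $\delta,\gamma>0$, any $n_0$ and every sufficiently large $n$, there is a time $\hat t$ with $\mathbb P(\mathrm{err}_n(\hat t,b)>\delta)<\gamma$.*

The last sentence is Corollary 5 of [1], with the offsets used in its proof and without its equicontinuity hypothesis.

**Normalization:** The formula printed in [1] has the opposite sign on the logarithm (its proof has ours), weights paths by $\bar\sigma$ rather than $|\xi'|/\bar\sigma$, and omits $2\kappa$. These corrections are forced. On a flat torus with constant $\bar\sigma$, the displacement after $t/g_n^2$ steps has limiting covariance $\kappa\bar\sigma^2tI$, so its Gaussian exponent is $-\rho^2/(2\kappa\bar\sigma^2t)$.

**Order of limits:** The statement in [1] lets $\hat t$ and $n$ be chosen together, as we do. Its proof chooses $\hat t$ first. The supplement obtains that order of limits as well, and nothing there is needed for Theorem 2.

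**Theorem 3** (Fixed time). *Assume (1), and assume either that $h$ has bounded variation or that each $\sigma_n$ is the restriction of a non-random function. With $b_j=-\log P^k(x_j,x_j)$, almost surely*

$$\lim_{t\to0}\limsup_{n\to\infty}\ \mathrm{err}_n(t,b)=0.$$

Bounded variation is also assumed for the diffusion limit in [5]. It holds for $\varepsilon$-ball, nearest-neighbor and Gaussian graphs.

## 3 The walk at small scales

Replacing $h(u)$ by $h(\kappa u)$ and $\sigma_n$ by $\sqrt\kappa\,\sigma_n$ changes neither the graph nor the claims, so we take $\kappa=1$. Write $g=g_n$ and $N=ng^d$. By (1), $N\ge n^{2/(d+2)}$ for large $n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

Extend $D$ to a closed Riemannian manifold $M$ and write $D=\{\beta\ge0\}$, where $\beta$ is smooth and $\nabla\beta\ne0$ on $\{\beta=0\}$. If there is no boundary, take $\beta=1$.

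At a vertex $w$, put $\sigma=\sigma_n(w)$ and use the coordinate $z=\sigma^{-1}\exp_w^{-1}(\cdot)\in\mathbb R^d$, choosing a shortest preimage. Let $z_j$ be the coordinate of $x_j$, and let $Z$ be the coordinate of $X_1$ when $X_0=w$. Finally, let $\nu_w$ be $\nu$ conditioned on

$$H_w=\{z:\ \beta(w)+\sigma\langle\nabla\beta(w),z\rangle\ge0\}.$$

This set has $\nu$-measure at least $1/2$.

### 3.1 Counting steps

We use Bernstein's inequality in the following form. If the $Y_j$ are independent and $|Y_j|\le a$, then with probability at least $1-n^{-4}$,

$$\Big|\sum_j(Y_j-\mathbb EY_j)\Big|\le C\Big(\log n\sum_j\mathbb EY_j^2\Big)^{1/2}+Ca\log n.$$

We apply it to $O(n^2)$ sums for each $n$. By Borel–Cantelli, almost surely all the resulting bounds hold for large $n$. A union bound likewise shows that eventually no edge is longer than $Cg\sqrt{\log n}$.

**Lemma 4** (One step). *Let $F$ be continuous with $|F(z)|\le Ce^{C|z|}$. Almost surely, all out-degrees eventually lie between $cN$ and $CN$, and*

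$$\max_w\Big|\mathbb E_wF(Z)-\int F\,d\nu_w\Big|\to0.$$

*Proof.* Partition $D$ into cells of diameter at most $g/\log n$ and volume at least $c(g/\log n)^d$, using the Voronoi cells of a maximal separated set. By Bernstein's inequality, every cell holds $1+o(1)$ times its expected number of points. Sums over the sample are therefore Riemann sums, however $\sigma$ was chosen. Also, $B(w,rg)$ holds at most $CNr^d$ points for $r\ge1$.

On bounded sets of $z$, uniformly in $w$, the sampling density is $\sigma^d(p(w)+o(1))$, the ratio $\rho(w,\cdot)/\sigma$ is $|z|+o(1)$, and $D$ differs from $H_w$ by a set of measure $o(1)$. Since $h(|z|^2)$ is locally Riemann integrable and has Gaussian tails,

$$\frac1{n\sigma^d}\sum_jF(z_j)\,h\big(\rho(w,x_j)^2/\sigma^2\big)=p(w)\int_{H_w}F(z)h(|z|^2)\,dz+o(1).\tag{2}$$

The sum in (2) is the mean, given the sample, of $\sum_{j:\,w\to x_j}F(z_j)$. We may discard the terms with $|z_j|>C\sqrt{\log n}$, and the others are bounded by $n^{o(1)}$. Bernstein's inequality bounds the deviation from the mean by $n^{o(1)}\sqrt N=o(N)$. The case $F=1$ gives the degrees, and dividing by them gives the limit. □

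**Lemma 5** (Reaching a vertex). *There is $c_0>0$ such that almost surely, for large $n$, all vertices $w,y$ and all $m\ge1$,*

$$NP^2(w,y)\le Ce^{-\rho(w,y)/g},\tag{3}$$

$$NP^{2m}(w,y)\ge c^m\quad\text{if }\rho(w,y)\le c_0mg.\tag{4}$$

*Proof.* Let $S$ count the paths $w\to x_j\to y$. By the degree bounds, $P^2(w,y)$ is comparable to $S/N^2$. Given the sample, $S$ is a sum of independent indicators. If $\mu$ is its mean, then $|S-\mu|\le\mu/2+C\log n$.

The Gaussian tails give $\mu\le CNe^{-c\rho(w,y)^2/g^2}$. Moreover, $S=0$ unless $\rho(w,y)\le Cg\sqrt{\log n}$, and in that range $\log n\le Ne^{-\rho(w,y)/g}$. This proves (3).

Choose an interval of radii $r$ on which $h(r^2)\ge c$. At least $cN$ points $x_j$ have $\rho(w,x_j)/\sigma$ in its middle third. If $\rho(w,y)\le3c_0g$ with $c_0$ small, then $\rho(x_j,y)/\sigma_n(x_j)$ also lies in the interval for these points. Hence $\mu\ge cN$ and $P^2(w,y)\ge c/N$.

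For (4), cut a shortest path from $w$ to $y$ into $m$ equal pieces. The ball of radius $c_0g$ around each cut point holds at least $cN$ vertices. Passing through these balls at even times gives $P^{2m}(w,y)\ge(cN)^{m-1}(c/N)^m$. □

### 3.2 Gaussian blocks

From now on, fix a realization of the graphs for which Lemma 5 holds, Lemma 4 holds for all monomials and all $e^{a|z|}$ with $a\in\mathbb N$, and the sample points are distinct and interior. This event has probability one. All remaining probabilities refer to the walk.

By Lemma 4,

$$\eta:=g+\max_w\Big|\mathbb E_wZ-\int z\,d\nu_w\Big|\to0.$$

Call a sequence $t=t_n$, possibly defined only along a subsequence, *admissible* if

$$g/t\to0\qquad\text{and}\qquad\eta t/g\to0.$$

Since $\eta\ge g$, this forces $t\to0$. For smooth $f$ on $M$, Taylor's formula along a geodesic gives

$$f(X_1)-f(w)=\sigma\langle\nabla f(w),Z\rangle+O\big(\|\nabla^2f\|_\infty\,g^2|Z|^2\big).\tag{5}$$

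On compact subsets of the interior of $D$ we have $\nu(H_w^c)\le Ce^{-c/g^2}$, and therefore

$$\mathbb E_wZ=O(\eta),\qquad \mathbb E_wZZ^{\top}=I+o(1).\tag{6}$$

**Lemma 6** (One block). *Let $t$ be admissible, let $m\to\infty$, and suppose $r:=g\sqrt m=O(t)$. Start the walk at vertices $w$ converging to an interior point $w_*$. In normal coordinates at $w_*$, $(X_m-w)/r$ converges in law to $\mathcal N(0,\bar\sigma(w_*)^2I)$.*

*Proof.* Extend the coordinates smoothly to $M$, and stop the walk when it leaves $B(w,\sqrt r)$. Until then, by (5) and (6), each coordinate increment has conditional mean $O(g\eta)$, covariance $g^2(\bar\sigma(w_*)^2I+o(1))$ and third absolute moment $O(g^3)$. The means add up to $O(mg\eta)=O(r^2\eta/g)=o(r)$.

By Doob's inequality, the stopped coordinates move by $\sqrt r/2$ within $m$ steps with probability $O(r)$. A step longer than $\sqrt r$ occurs with probability $O(mg^2/r)=O(r)$. So the walk is stopped with probability $o(1)$.

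The martingale central limit theorem [17, Section 3.2] says that the row sums of a martingale difference array converge to $\mathcal N(0,\Sigma)$ if the summed conditional covariances converge in probability to the constant matrix $\Sigma$ and the summed third absolute moments tend to zero. Apply it to the centered increments divided by $r$. Their third moments sum to $O(m^{-1/2})$. □

## 4 Recovering the geodesic

Fix two sample points $x,y$ and put $\ell=\rho_{\bar\sigma}(x,y)$. In the next two propositions, $t$ is admissible and $k$ is any integer sequence with $kg^2/t\to1$.

If there is a boundary, let $\Pi$ move each point of $M$ within distance $a$ of $\partial D$ along its normal geodesic to depth $a$ inside $D$, and let it fix the rest of $D$. As $a\to0$, this map fixes $x$ and $y$ and stretches weighted lengths by a factor of at most $1+o(1)$. In particular, $\ell$ can be computed from smooth paths that avoid the boundary. If there is no boundary, let $\Pi$ be the identity.

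**(1) The upper bound:** We apply Chernoff's method to a smoothed distance function.

**Proposition 7** (Upper bound). *If $0<r=o(t)$, then*

$$\mathbb E_x\,e^{-\rho(X_k,y)/r}\le\exp\Big(-\frac{\ell^2/2-o(1)}{t}\Big).$$

*Proof.* We may assume $\ell>0$. Given $\varepsilon>0$, there is a smooth $f$ with

$$\bar\sigma|\nabla f|\le1\ \text{ on }D,\qquad f(y)-f(x)\ge\ell-\varepsilon,\qquad\langle\nabla f,\nabla\beta\rangle<0\ \text{ on }\partial D.$$

To obtain it, start from $\rho_{\bar\sigma}(x,\Pi(\cdot))$, which is constant along normals near $\partial D$. Subtract a small multiple of $\beta$, mollify, and multiply by a constant slightly below one.

At a vertex $w$, put $\theta=\ell\sigma\nabla f(w)/t$ and $Q(z)=\langle\theta,z\rangle+\frac12\langle\theta,z\rangle^2$. Then $|\theta|\le(\ell+o(1))g/t$. Expanding the exponential with (5) and Lemma 4 gives, uniformly in $w$,

$$\mathbb E_w\,e^{\ell(f(X_1)-f(w))/t}=1+\int Q\,d\nu_w+o(g^2/t^2).$$

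Indeed, (5) contributes an error $O(g^2/t)$, the cubic remainder $O(g^3/t^3)$, the first moment $O(\eta g/t)$, and the second moment $o(g^2/t^2)$. By admissibility, each is $o(g^2/t^2)$.

We claim that $\int Q\,d\nu_w\le|\theta|^2/2+o(g^2/t^2)$. Since $\int Q\,d\nu=|\theta|^2/2$, this is clear outside any fixed collar of the boundary. In a thin collar, the unit vector $e=\nabla\beta(w)/|\nabla\beta(w)|$ satisfies $\langle\theta,e\rangle\le-cg/t$, and $H_w^c=\{\langle z,e\rangle<-s\}$ for some $s\ge0$. If this set has positive mass, rotational symmetry shows that the $\nu$-average of $z$ over it is $-\lambda e$ with $\lambda\ge\int|z_1|\,d\nu$. The average of $Q$ over it is thus at least $cg/t$, which exceeds $|\theta|^2/2$. Removing the set lowers the average of $Q$, and the claim follows.

Iterating over $k$ steps gives

$$\mathbb E_x\,e^{\ell(f(X_k)-f(x))/t}\le e^{(\ell^2/2+o(1))/t}.$$

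Since $f$ is Lipschitz and $r=o(t)$, we have $e^{-\rho(w,y)/r}\le e^{\ell(f(w)-f(y))/t}$ for all $w$ when $n$ is large. The expectation in the proposition is therefore at most $\exp\{(\ell^2/2-\ell(\ell-\varepsilon)+o(1))/t\}$. Let $\varepsilon\to0$. □

**(2) The lower bound:** We ask the walk to follow a nearly shortest path, one Gaussian block at a time.

**Proposition 8** (Lower bound).

$$\mathbb P_x\big(X_k\in B(y,t)\big)\ge\exp\Big(-\frac{\ell^2/2+o(1)}{t}\Big).$$

*Proof.* Fix $v>\ell$ and an interior path $\xi:[0,1]\to D$ from $x$ to $y$ with $|\xi'|\le v\bar\sigma(\xi)$. Fix $A\ge2$. Split the $k$ steps as evenly as possible into $J=\lceil1/(A^2t)\rceil$ blocks. Each block has $m\sim A^2t^2/g^2\to\infty$ steps, so its scale is $r=g\sqrt m\sim At$. We require the $i$-th block to end in $B_i=B(\xi(i/J),t)$.

Measure lengths in units of $r\bar\sigma(\xi(i/J))$. Seen from any vertex of $B_{i-1}$, the ball $B_i$ has radius comparable to $1/A$, and its center is at distance at most $vA+O(1/A)$. Such a ball has standard Gaussian measure at least

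$$cA^{-d}e^{-v^2A^2/2},$$

with $c$ independent of $A$. By Lemma 6, for large $n$ the block succeeds with at least half this probability. This is uniform in $i$ and in the starting vertex, because any sequence of exceptions would have a subsequence converging to a point of $\xi$.

Multiplying over the blocks gives

$$\liminf\ t\log\mathbb P_x\big(X_k\in B(y,t)\big)\ge-\frac{v^2}2-\frac{C\log A}{A^2}.$$

Let $A\to\infty$ and then $v\downarrow\ell$. □

**(3) From neighborhoods to vertices:** Lemma 5 now takes the place of equicontinuity.

*Proof of Theorem 2.* Suppose the double limit fails for our realization. Then there are $\delta>0$ and values $K\to\infty$, each of which has $\mathrm{err}_n(Kg,b)>\delta$ for infinitely many $n$. For each $K$, choose such an $n$ so large that $K^2\eta\to0$. Along this subsequence $t=Kg$ is admissible and $t^2/g\to0$. Let $k=\lfloor t/g^2\rfloor$.

By (3) and Proposition 7 with $r=g$,

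$$NP^k(x,y)\le C\,\mathbb E_x\,e^{-\rho(X_{k-2},y)/g}\le e^{-(\ell^2/2-o(1))/t}.$$

Put $m=\lceil t/(c_0g)\rceil$, so that $m=o(k)$ and $tm\to0$. By (4) and Proposition 8,

$$NP^k(x,y)\ge c^m\,\mathbb P_x\big(X_{k-2m}\in B(y,t)\big)\ge e^{-(\ell^2/2+o(1))/t}.$$

Thus $-t\log(NP^k(x,y))\to\ell^2/2$. Since $t\log g\to0$, we may replace $N$ by $np(y)$. This holds for each of the finitely many pairs in $\mathcal X_{n_0}$, a contradiction.

For the last assertion, choose $K$ with $\mathbb P(\limsup_n\mathrm{err}_n(Kg_n,b)\ge\delta)<\gamma$ and apply Fatou's lemma. □

## 5 Discussion

Metric recovery needs transition probabilities only up to a factor $e^{o(1/t)}$. At that precision the drift caused by the sampling density is invisible, and for walks of length $K/g_n$ a crude path count is enough to reach a single vertex. This is why no local limit theorem is required.

The equicontinuity conjecture is bypassed here, not settled. At fixed time our offset is the negative log return probability, and we do not identify it with $\log(np(x_j))$. The statement in [1] leaves the offset free.

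# Supplement: metric recovery at a fixed time

We prove Theorem 3. Propositions 7 and 8 are reused unchanged. We need a rate for $\eta$ and a sharper passage from neighborhoods to vertices.

The coupling across scales in Section S2 follows an idea of [12, 13]; see [14] for couplings on data clouds. The choice of an extremal scale in Section S3 is adapted from proofs of Harnack inequalities [15, 16].

## S1 The size of the drift

**Lemma S1.1** (Drift). *Under the hypotheses of Theorem 3, $\eta=O(g)$ almost surely.*

*Proof.* Let $F$ be $1$ or the positive or negative part of a coordinate. In the proof of Lemma 4, the randomness of the edges then contributes $O(\sqrt{N\log n})$, which is $o(Ng)$ by (1). So it suffices to improve the error in (2) to $O(g)$.

First let $\sigma$ be comparable to $g$ and non-random given $w$. Conditionally on $w$, the terms in (2) are independent and bounded, with second moments summing to $O(N)$. By Bernstein's inequality, the left side is within $o(g)$ of its mean.

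To compute the mean, note that points beyond the injectivity radius contribute $O(e^{-c/g^2})$. Within that radius, the sampling density on $D$ is $\sigma^d(p(w)+O(g|z|))$. Consider the set

$$T=\{z:\ |\beta(w)+\sigma\langle\nabla\beta(w),z\rangle|\le C\sigma^2|z|^2\}.$$

If $z\notin T\cup H_w$, Taylor's formula puts $\exp_w(\sigma z)$ outside $D$. If $z\in H_w\setminus T$, then for $0\le s\le1$,

$$\beta(\exp_w(s\sigma z))\ge\beta(w)+s\sigma\langle\nabla\beta(w),z\rangle-Cs^2\sigma^2|z|^2\ge0,$$

since the middle expression is concave in $s$ and nonnegative at both ends. The geodesic therefore stays in $D$, and $\rho=\sigma|z|$ exactly. Finally, $\beta+|\nabla\beta|\ge c$ on $D$, so $\int_T(1+|z|)e^{-c|z|^2}dz=O(g)$. This proves (2) with error $O(g)$, using only that $h$ is measurable and sub-Gaussian.

Now let $\sigma_n$ depend on the sample and let $h$ have bounded variation. Round $\sigma/g$ to a grid of mesh $1/n$, which has $O(n)$ relevant values. Let $h^-(u)$ and $h^+(u)$ be the infimum and supremum of $h$ on $((1-C/n)u,(1+C/n)u)$. Up to factors $1+O(1/n)$, the left side of (2) lies between its versions for $h^-$ and $h^+$ at the rounded scale. The preceding estimate applies to all these versions simultaneously.

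Rounding changes the integral over $H_w$ by $O(1/n)$. Truncating at $|z|^2=C\log n$ and applying Fubini's theorem to the variation of $h$ gives

$$\int(1+|z|)(h^+-h^-)(|z|^2)\,dz\le n^{-1+o(1)}=O(g).$$

So the two bounds agree to within $O(g)$. □

## S2 Coupling nearby walks

Fix a realization for which also $\eta=O(g)$. By the subsequence argument used for Theorem 2, it suffices to treat sequences $t\to0$ with $g\le t^3$. These are admissible.

Fix the target $y$. For $w$ near $y$, set $\chi_w=\omega(\rho(w,\cdot)^2)$, where $\omega$ is smooth and concave, equals the identity near zero, and is constant beyond a small threshold. Then

$$c\rho(w,\cdot)^2\le\chi_w\le\rho(w,\cdot)^2,\qquad|\nabla\chi_w|\le C\sqrt{\chi_w},\qquad|\nabla^2\chi_w|\le C,$$

and $\nabla\chi_w$ vanishes outside a fixed interior ball. By (5) and (6), $P\chi_w\le\chi_w+Cg^2$. Hence

$$\mathbb E_w\,\rho(w,X_m)^2\le Cmg^2.\tag{7}$$

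**Lemma S2.1** (Coupling). *For large $n$, vertices $w,w'\in B(y,t)$, $g\le r\le t$ and $m\ge r^2/g^2$,*

$$\|P^m(w,\cdot)-P^m(w',\cdot)\|_{TV}\le C\sqrt{(\rho(w,w')+g)/r}.$$

*Proof.* We run two walks in blocks until, at the end of a block, they coincide or one is outside $B(y,2t)$. Let $s$ and $s'$ be their distances before and after a block. We choose large constants $A$, $L$, $\Lambda$ in that order.

*If $s\ge Lg$,* use $\lceil A^2s^2/g^2\rceil$ steps. Along any sequence with $s/g\to\infty$, Lemma 6 shows that the two endpoint laws, in units of $As$, approach Gaussians with equal covariance and means $1/A$ apart. These Gaussians have total variation distance $O(1/A)$. By Skorokhod's representation, for $L$ and $n$ large the endpoints can therefore be coupled with $\mathbb P(s'>s/16)\le C/A$. By (7), $\mathbb E s'^2\le CA^2s^2$. Neither constant depends on $A$, so for large $A$, Hölder's inequality gives

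$$\mathbb E\sqrt{s'}\le\tfrac14\sqrt s+(CA^2s^2)^{1/4}(C/A)^{3/4}\le\tfrac12\sqrt s.$$

*If $0<s<Lg$,* use a fixed even number of steps, large enough that by (4) both laws give mass at least $c/N$ to each of the at least $cN$ vertices within distance $g$ of the first walk. The walks can then be made to meet with probability at least some $c_1>0$. By (7), $\mathbb E\sqrt{s'}\le C\sqrt g$.

Put $V=\sqrt s+\Lambda\sqrt g\,\mathbf 1_{\{s>0\}}$ and $\bar s=\max(s,Lg)$. For $\Lambda$ large, each block of either kind lowers $V$ in conditional expectation by at least $\frac12\sqrt{\bar s}$. If $V_0$ is the initial value, summing over blocks gives

$$\mathbb E\sum\sqrt{\bar s}\le2V_0\le C\sqrt{\rho(w,w')+g}.$$

The total number of steps is at most $Cg^{-2}\sum\bar s^2\le Cg^{-2}(\sum\sqrt{\bar s})^4$. By (7), the sum $W$ of the block displacements of both walks satisfies $\mathbb E\sqrt W\le C\,\mathbb E\sum\sqrt{\bar s}$. Markov's inequality shows that, outside an event of probability $CV_0/\sqrt r$, the procedure ends within $r^2/g^2$ steps with $W<t$. In that case the walks have met, and we move them together afterwards. □

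## S3 Varadhan's formula at a fixed time

Write $u_m(w)=P^m(w,y)$.

**Lemma S3.1** (A common normalization). *There are a constant $q$, numbers $\Gamma=\Gamma_n>0$, and integers $m_1,m_2=O(t^2/g^2)$ such that, for large $n$,*

$$u_{m_1}\le C\,\Gamma\,t^{-2q}e^{-c\rho(\cdot,y)/t^2}\ \text{ everywhere},\qquad u_{m_2}\ge c\,\Gamma\ \text{ on }B(y,t).$$

*Proof.* **Spreading a lower bound:** By Lemma 6, there are constants $q,L\ge1$ with the following property for large $n$. If $w\in B(y,t)$ and $Lg\le s\le2t$, a walk started in $B(w,2s)$ lies in $B(w,s)$ after $\lceil s^2/g^2\rceil$ steps with probability at least $2^{-q}$. Doubling the radius until it lies in $[2t,4t)$, and using $4t\le1$, we obtain for $Lg\le s\le t$:

$$u_m\ge a\text{ on }B(w,s)\quad\Longrightarrow\quad u_{m'}\ge as^q\text{ on }B(y,t)\text{ for some }m'=m+O(t^2/g^2).\tag{8}$$

**Choosing a scale:** For $r\in\{g,2g,4g,\ldots\}$ with $r\le t^2$, define

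$$\phi_r=\sqrt{1+\chi_y/r^2},\qquad v_r=u_{2r^2/g^2},\qquad S_r=\max_w v_r(w)e^{\phi_r(w)}.$$

We have $|\nabla\phi_r|\le C/r$ and $|\nabla^2\phi_r|\le C/r^2$. By (5), (6) and the exponential moments of $Z$, it follows that $Pe^{-\phi_r}\le(1+Cg^2/r^2)e^{-\phi_r}$. Applying this at scale $r/2$ gives, for $r>g$,

$$v_r=P^{3r^2/(2g^2)}v_{r/2}\le CS_{r/2}\,e^{-\phi_{r/2}}.\tag{9}$$

In particular $S_r\le CS_{r/2}$. By Lemma 5, $0<S_g\le C/N$.

Set $\Gamma=\max_r r^qS_r$. The largest scale lies in $(t^2/2,t^2]$, and at that scale $v_r\le\Gamma r^{-q}e^{-\phi_r}$ is the required upper bound.

**The lower bound:** Now let $r$ attain $\Gamma$, and let $w$ attain $S_r$. If $r>g$, then $S_{r/2}\le2^qS_r$, so (9) gives $\phi_{r/2}(w)-\phi_r(w)\le C$. The left side is at least $\sqrt{\chi_y(w)}/r-1$. Hence $\rho(w,y)\le Cr$ and $v_r(w)\ge c_2S_r$ for a constant $c_2>0$. Since $0\le v_{r/2}\le2^qS_r$, Lemma S2.1 gives

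$$|v_r(w')-v_r(w)|\le CS_r\sqrt{(\rho(w,w')+g)/r}\qquad\text{for }w'\in B(w,r).$$

So there is a constant $\alpha\in(0,1)$ such that, if $\alpha r\ge Lg$, then $v_r\ge c_2S_r/2$ on $B(w,\alpha r)$. In this case (8) yields $u_{m_2}\ge cS_rr^q=c\Gamma$ on $B(y,t)$.

In the remaining case $\alpha r<Lg$, which includes $r=g$, the ratio $r/g$ is bounded. Then $S_r\le CS_g$, so $\Gamma\le Cg^q/N$. By (4), $u_m\ge c/N$ on $B(y,Lg)$ for some bounded $m$. Now (8) yields $u_{m_2}\ge cg^q/N\ge c\Gamma$ on $B(y,t)$. □

*Proof of Theorem 3.* Let $k=\lfloor t/g^2\rfloor$. Both $m_1$ and $m_2$ are $o(k)$, and $P^k(x,y)=\mathbb E_x\,u_{m_i}(X_{k-m_i})$ for $i=1,2$. Combine Lemma S3.1 with Proposition 7 for $i=1$ and with Proposition 8 for $i=2$. Since $t\log t\to0$, we obtain

$$-t\log\big(P^k(x,y)/\Gamma\big)\to\rho_{\bar\sigma}(x,y)^2/2.$$

The number $\Gamma$ does not depend on $x$. Subtracting the same limit for $x=y$ replaces $\Gamma$ by $P^k(y,y)$, which proves the theorem. □
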